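# DATA-INDEPENDENT ERROR BOUNDS FOR INTERPOLATION METHODS FOR A SECULAR EQUATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the secular equation of a rank-one modified symmetric eigenproblem of order $n$, and methods that replace it by a rational interpolant with weights of the same sign and no poles in the interval containing the root. These include the Bunch–Nielsen–Sorensen, fixed weight, middle way and Gragg methods. We construct a starting point in $O(n)$ operations from which every such method, with $m\ge2$ interpolation conditions at the current iterate, has relative error at most $2^{-m^k}$ after $k$ steps in exact arithmetic, whatever the data. We also find the exact worst case of the Bunch–Nielsen–Sorensen method started to the left of the root, and prove that the middle way converges from every point between the two neighbouring poles. Finally, after the same initialization, a method with memory attains accuracy $\epsilon\le1/8$ with $\lceil\log_2\log_2(1/\epsilon)\rceil+2$ function values. Up to an additive constant, this is optimal among deterministic methods that refine an initial bracket by evaluating the function and its successive derivatives.

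## 1. INTRODUCTION

Divide and conquer eigensolvers and many updating procedures require the eigenvalues of a diagonal matrix modified by a symmetric matrix of rank one ([3, 6]). After deflation, these are the roots of

$$(1)\qquad 1+\sigma\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\lambda}=0,$$

where $d_1<\dots<d_n$, the $\zeta_j$ are real and nonzero, and we may take $\sigma>0$. One root lies in each interval $(d_i,d_{i+1})$, and one lies beyond $d_n$.

The standard solvers use rational interpolation. Those of second order include the method of Bunch, Nielsen and Sorensen [3] and its mirror image (the BNS1 and BNS2 methods), and Li's fixed weight, hybrid and middle way methods [12]. The closest work to ours is that of Melman [14]. His Theorem 3.1 states that the BNS methods, started on the appropriate side of the root, converge monotonically and at least as fast as Newton's method for an equivalent equation. He also proves convergence of the fixed weight and hybrid methods, but only local convergence of the middle way. Gragg's third-order method is described in [1] and analyzed with related methods in [15]. Kahan [10] applies hyperbolic interpolation to the same problem.

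These results give convergence and its order, but not a number of steps that suffices for all data. Bounds of order $\log\log(1/\epsilon)$ are known for various classes of scalar equations (e.g., [16, 17]). They involve the length of an initial interval or bounds on derivatives, and so do not give a uniform bound on the relative error for (1), whose roots can be arbitrarily close to clusters of poles. In fact, we will see that with a customary starting point no fixed number of BNS1 steps guarantees one correct digit.

Our main result, Theorem 3.2, removes the dependence on the data. From a starting point computed in $O(n)$ operations, all the second-order methods above have error at most $2^{-2^k}$ after $k$ steps, relative to the distance from the root to the nearest pole. The bound is $2^{-m^k}$ for any method that imposes $m$ conditions at the current iterate on an interpolant with the sign structure of (1). We are not aware of an earlier bound of this kind. The proof for general $m$ uses an exact description, by harmonic measure, of how far apart the roots of two such interpolants can be. We then determine the worst case of the BNS1 method, prove global convergence of the middle way, and construct a method that needs about half as many evaluations as BNS1 does in its worst case.

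Arithmetic is exact throughout, and an operation is an arithmetic operation, a comparison or a square root. Rounding errors are not studied.

The tools are collected in §2 and applied to (1) in §3. In §4 we bound from below the number of evaluations needed to refine a bracket.

## 2. PRELIMINARY RESULTS

Let $\mathcal P$ be the set of nonconstant functions

$$(2)\qquad F(x)=c+bx-\sum_j\frac{w_j}{x+s_j},\qquad c\in\mathbb R,\quad b,w_j,s_j\ge0,$$

where the sum is finite. Equivalently, $\mathcal P$ consists of the real rational functions that have no pole in $(0,\infty)$ and map the open upper half-plane into itself (see [7]). They have a positive derivative on $(0,\infty)$, and "root" will mean a root in that interval.

*Notation.* Two functions *agree at the nodes* $x_1,\dots,x_m$ if their difference vanishes there, repeated nodes being counted with multiplicity. For $x,y>0$ we put

$$\rho(x,y)=\frac{|x-y|}{\min(x,y)},\qquad u(x,y)=\frac{|\sqrt x-\sqrt y|}{\sqrt x+\sqrt y}=\tanh\Big(\frac14\Big|\log\frac xy\Big|\Big).$$

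Then $\rho=4u/(1-u)^2$. Since $\tanh$ is increasing and concave on $[0,\infty)$, $u$ is a metric.

**Lemma 2.1.** *Let $F\in\mathcal P$ have the root $\alpha$, and let $G\in\mathcal P$ have the same value and derivative as $F$ at $\bar x>0$.*

(i) *If $\rho=\rho(\bar x,\alpha)<1$, then $G$ has a root $\beta$, and $\rho(\beta,\alpha)\le\rho^2/(1-\rho^2)$.*

(ii) *If $\bar x\le\alpha$ and $G(\alpha)\ge0$, then $G$ has a root $\beta\in[\bar x,\alpha]$, and $1-\beta/\alpha\le(1-\bar x/\alpha)^2$.*

*Proof.* From (2),

$$(3)\qquad \frac{F(x)-F(\bar x)}{x-\bar x}=b+\sum_j\frac{w_j}{(\bar x+s_j)^2}\,\frac{\bar x+s_j}{x+s_j},$$

and the last factor lies between $1$ and $\bar x/x$. With $\eta=-F(\bar x)/(\bar xF'(\bar x))$, it follows that

$$(4)\qquad 1-\frac{\bar x}x-\eta\ \le\ \frac{F(x)}{\bar xF'(\bar x)}\ \le\ \frac x{\bar x}-1-\eta\qquad(x>0).$$

The same holds for $G$, with the same $\eta$. Taking $x=\alpha$ gives $1-\bar x/\alpha\le\eta\le\alpha/\bar x-1$, so $|\eta|\le\rho(\bar x,\alpha)$.

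In case (i), (4) shows that both functions have a root in $[\bar x(1+\eta),\bar x/(1-\eta)]$. The ratio of these endpoints is $1/(1-\eta^2)$, which gives the bound. In case (ii), $G(\bar x)\le0\le G(\alpha)$, so $\beta$ exists. By (4), $\beta/\bar x-1\ge\eta\ge1-\bar x/\alpha$, which rearranges to the assertion. $\square$

After the change of variable of §3, the inequalities (4) become the two Newton bounds of [14]. The next lemma handles any number of nodes.

**Lemma 2.2.** *Let $0<\alpha<\beta$ and $D=\mathbb C\setminus((-\infty,0]\cup[\alpha,\beta])$. Let $\omega$ be the bounded harmonic function in $D$ with boundary values $1$ on $[\alpha,\beta]$ and $0$ on $(-\infty,0]$. Given nodes $x_1,\dots,x_m>0$, there exist $F,G\in\mathcal P$ that agree at these nodes and satisfy $F(\alpha)=G(\beta)=0$ if and only if no node lies in $[\alpha,\beta]$ and*

$$(5)\qquad\sum_{j=1}^m\omega(x_j)\le1.$$

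*Proof.* Let $z(x)$ map $D$ conformally onto an annulus $1<|z|<R$, with the two sides of the slit $[\alpha,\beta]$ corresponding to the inner circle. Then $\omega=\log(R/|z|)/\log R$.

Suppose that $F$ and $G$ exist. On $[\alpha,\beta]$ we have $F>G$, so there is no node there. In the upper half-plane both functions have arguments in $(0,\pi)$, and on $(0,\alpha)\cup(\beta,\infty)$ they have the same sign. By symmetry, $Q=G/F$ is therefore analytic in $D$ and omits $(-\infty,0]$. With the principal square root,

$$\Phi=\frac{\sqrt Q-1}{\sqrt Q+1}$$

is analytic in $D$, satisfies $|\Phi|<1$, and vanishes at the nodes with at least their multiplicities.

On $(\alpha,\beta)$ we have $Q'=(G'F-GF')/F^2>0$, and $Q$ increases from $-\infty$ to $0$. The boundary values of $\sqrt Q$ are thus $i\sqrt{|Q|}$ on the upper side of the slit and $-i\sqrt{|Q|}$ on the lower side. Hence $\Phi$, as a function of $z$, extends continuously to $|z|=1$, where it has modulus one and winding number $\nu=\pm1$. By Jensen's formula for an annulus, the mean of $\log|\Phi|$ over $|z|=r$, $1<r<R$, is

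$$\nu\log r+\sum_{|z_l|<r}\log\frac r{|z_l|},$$

where the $z_l$ are the zeros of $\Phi$. This mean is negative. Keeping only the zeros at the nodes and letting $r\to R$ gives $\sum_j\log(R/|z(x_j)|)\le\log R$, which is (5).

Conversely, assume (5). Since $\omega$ takes every value in $(0,1)$ on $(0,\alpha)$, we may add a node if necessary and assume equality. Let $U$ be the sum of the Green functions of $D$ with poles at the nodes. The flux of $U$ through the inner circle has magnitude $2\pi\sum_j\omega(x_j)=2\pi$. There is therefore a single-valued analytic $\Phi$ with $|\Phi|=e^{-U}$, and by symmetry we can choose it real on $D\cap\mathbb R$.

As $U$ is positive in the annulus and zero on its boundary, $\Phi$ continues analytically across both circles, with strictly monotone argument on each. It takes the values $\pm1$ finitely often on the outer circle. It maps the inner circle bijectively onto the unit circle, so there it takes these values only at the points corresponding to $\alpha$ and $\beta$.

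Put $Q=((1+\Phi)/(1-\Phi))^2$. In the upper half-plane, $\arg Q$ is harmonic and lies in $(-\pi,\pi)$. Its boundary value is $0$ on $(0,\alpha)\cup(\beta,\infty)$. After replacing $\Phi$ by $-\Phi$ if necessary, it is $\pi$ on $(\alpha,\beta)$. Apart from finitely many points, $(-\infty,0)$ splits into two finite unions of intervals $A_\pm$, on which it is $\pm\pi$.

For a nonempty finite union $A$ of intervals, bounded above, merge adjacent intervals to obtain intervals $(a_l,b_l)$ with disjoint closures. Set $P_A(x)=\prod_l(x-b_l)/(x-a_l)$, omitting a denominator if $a_l=-\infty$. In the upper half-plane, $\arg P_A(x)$ is the angle subtended by $A$ at $x$, and so lies in $(0,\pi)$. Hence

$$F=P_{A_-\cup(0,\alpha)},\qquad G=P_{A_+\cup(0,\beta)}$$

belong to $\mathcal P$ and have the roots $\alpha$ and $\beta$. The bounded harmonic functions $\arg(G/F)$ and $\arg Q$ have the same boundary values except at finitely many points, so they coincide. After multiplying $G$ by a positive constant, $G/F=Q$. Since $Q-1=4\Phi/(1-\Phi)^2$, the functions $F$ and $G$ agree at the nodes. $\square$

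**Lemma 2.3.** *If $F,G\in\mathcal P$ agree at $x_1,\dots,x_m>0$ and have the roots $\alpha$ and $\beta$, then*

$$u(\alpha,\beta)\le4\prod_{j=1}^mu\big(x_j,\sqrt{\alpha\beta}\,\big).$$

*Proof.* We may assume $\alpha<\beta$. Put $\gamma=\sqrt{\alpha\beta}$ and $r=u(\alpha,\gamma)=u(\beta,\gamma)$. The map $v=(\sqrt x-\sqrt\gamma)/(\sqrt x+\sqrt\gamma)$ takes $D$ onto the unit disc slit along $[-r,r]$. There the function

$$V(v)=\log\left|\frac{1+\sqrt{1-r^2v^2}}{v\big(1+\sqrt{1-r^2/v^2}\big)}\right|$$

is harmonic. It vanishes on $|v|=1$, where the two square roots are conjugate. On the slit the denominator has modulus $r$, so $V\le\log(2/r)$. By the maximum principle, $V\le\omega\log(2/r)$.

For real $v$ with $r<|v|<1$ we have $V(v)\ge\log(1/|v|)$. Summing over the nodes and using (5), we obtain $r\le2\prod_j|v(x_j)|$. Finally, $|v(x_j)|=u(x_j,\gamma)$ and $u(\alpha,\beta)=2r/(1+r^2)\le2r$. $\square$

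*Remark.* The constant $4$ is best possible for every $m\ge2$. Let $r\to0$ and put all nodes at a point $v>r$ where $\omega=1/m$, as Lemma 2.2 permits. On the slit $V=\log(2/r)+o(1)$, so $V(v)=m^{-1}\log(2/r)+o(1)$. Since $V(v)\ge\log(1/v)$, we get $r/v\to0$, and hence $V(v)=\log(1/v)+o(1)$. Therefore $u(\alpha,\beta)\sim4v^m$.

The last lemma is a version of the classical continued fraction solution of the Nevanlinna–Pick problem for Stieltjes functions (cf. [11]). We include a proof of the form that we need.

**Lemma 2.4.** *Let $F\in\mathcal P$ and $0<x_1\le\dots\le x_N$, with $N\ge2$. From the interpolation data of $F$ at these nodes alone, one can construct $G\in\mathcal P$ that agrees with $F$ there and satisfies $G\ge F$ on $[x_N,\infty)$. For distinct nodes the construction takes $O(N^2)$ operations, and an evaluation of $G$ and $G'$ takes $O(N)$.*

*Proof.* Let $\mathcal B$ consist of the positive constants and the members of $\mathcal P$ that are positive on $(0,\infty)$. We use two facts, valid for $y>0$.

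(a) If $F\in\mathcal P$, then $(x-y)/(F(x)-F(y))\in\mathcal B$. Indeed, by (3), its reciprocal is positive on $(0,\infty)$, and is either constant or maps the upper half-plane into the lower one.

(b) If $H\in\mathcal B$, then $(x-y)/H(x)\in\mathcal P$. Indeed, $-1/H$ is constant or in $\mathcal P$, and is negative on $(0,\infty)$. It thus has the form (2) with $b=0$ and $c\le0$, and

$$\frac{x-y}{H(x)}=-c(x-y)+\sum_jw_j\Big(1-\frac{y+s_j}{x+s_j}\Big).$$

We claim that from the data of $H\in\mathcal B$ at $y_1\le\dots\le y_k$ one can construct $H^\pm\in\mathcal B$ that agree with $H$ there and satisfy $H^-\le H\le H^+$ on $[y_k,\infty)$. Put $a=H(y_1)$ and $S(x)=(H(x)-a)/(x-y_1)$. By (3), $S$ is nonnegative and either constant or strictly decreasing. Also $S\le S(0+)\le a/y_1$. For $k=1$ we can therefore take $H^-=a$ and $H^+=ax/y_1$.

Let $k>1$. If $S(y_2)$ equals $0$ or $a/y_1$, then $S$ is constant, $H$ is known, and we take $H^\pm=H$. Otherwise $K=a/(y_1S)-1$ belongs to $\mathcal B$ by (a), and its data at $y_2,\dots,y_k$ are known. With $K^\pm$ given by induction, set

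$$H^\pm=a+\frac{a(x-y_1)}{y_1(1+K^\mp)}=a\,\frac{x/y_1+K^\mp}{1+K^\mp}.$$

These functions are positive, and belong to $\mathcal P$ by (b). The same formula with $K$ in place of $K^\mp$ gives $H$, so the agreement and the inequalities follow from those for $K^\pm$.

Now apply the claim to $H=(x-x_1)/(F(x)-F(x_1))$ at $x_2,\dots,x_N$, and take $G=F(x_1)+(x-x_1)/H^-$. The recursion has at most $N$ levels. Each costs $O(N)$ operations to set up for distinct nodes, and $O(1)$ to evaluate and differentiate. $\square$

## 3. THE SECULAR EQUATION

We keep the notation of [3, 14]. Fix $i$ with $1\le i<n$, and put $\lambda=d_i+\sigma t$, $\delta_j=(d_j-d_i)/\sigma$ and $\delta=\delta_{i+1}$. We seek the root $t^*\in(0,\delta)$ of

$$f=1+\psi+\phi,\qquad\psi(t)=\sum_{j\le i}\frac{\zeta_j^2}{\delta_j-t},\qquad\phi(t)=\sum_{j>i}\frac{\zeta_j^2}{\delta_j-t}.$$

The error will be measured by

$$E(t)=\frac{|t-t^*|}{\min(t^*,\delta-t^*)}.$$

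This is the largest relative error in the differences $d_j-\lambda$, from which the eigenvector is formed.

We use the variable $x=t/(\delta-t)$, a variant of the transformation in [13]. It maps $(0,\delta)$ onto $(0,\infty)$, preserves the upper half-plane, and turns $f(t)$ into

$$(6)\qquad F(x)=c+bx-\frac ax+\sum_{j\ne i,i+1}p_j\frac{x}{x+s_j},$$

where

$$a=\frac{\zeta_i^2}\delta,\qquad b=\frac{\zeta_{i+1}^2}\delta,\qquad s_j=\frac{\delta_j}{\delta_j-\delta},\qquad p_j=\frac{\delta\zeta_j^2}{\delta_j(\delta_j-\delta)}$$

are positive and $c=1+b-a+\sum_{j\ne i,i+1}\zeta_j^2/\delta_j$. Thus $F\in\mathcal P$.

*Notation.* The points $x^*$, $\bar x$ and $x_k$ correspond to $t^*$, $\bar t$ and $t_k$.

Since $|t-t^*|/t^*=|x-x^*|/(x^*(1+x))$ and $|t-t^*|/(\delta-t^*)=|x-x^*|/(1+x)$, we have

$$(7)\qquad E(t)\le\rho(x,x^*).$$

**3.1. Admissible methods and the starting point.** Call a nonconstant function *admissible* if it has the form

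$$g(t)=\mu+\mu_0t+\sum_{l=1}^L\frac{\mu_l}{q_l-t},\qquad\mu\in\mathbb R,\quad\mu_0,\dots,\mu_L\ge0,\quad q_l\in\mathbb R\setminus(0,\delta).$$

In the variable $x$, these are exactly the members of $\mathcal P$. An *admissible method of order $m$* takes for $t_{k+1}$ the root in $(0,\delta)$ of an admissible function that matches $f,f',\dots,f^{(m-1)}$ at $t_k$. The rule for choosing this function may change from step to step. There are three main examples.

**(1) Second-order methods.** The interpolants in [3, 12, 14] divide the terms of $f-1$ into groups. The sum $\chi$ of a group is either retained or replaced by

$$(8)\qquad\chi(\bar t)+\chi'(\bar t)(t-\bar t)\frac{q-\bar t}{q-t},$$

where $\bar t$ is the current iterate. This is admissible if $q\notin(0,\delta)$.

The BNS1 method uses $q=\delta$ for $\phi$ and $q=\bar t+\psi(\bar t)/\psi'(\bar t)$ for $\psi$. The latter is a weighted mean of $\delta_1,\dots,\delta_i$, and so is nonpositive. The BNS2 method is its mirror image. The fixed weight method FW1 retains the $i$th term and uses $q=\delta$ for the rest. FW2 retains the $(i+1)$st term and uses $q=0$, and the hybrid methods retain more terms. The middle way uses $q=0$ for $\psi$ and $q=\delta$ for $\phi$. All these methods, and any rule for switching among them, are admissible of order $2$.

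**(2) Gragg's method.** In the variable $x$, its interpolant is $A+Bx-C/x$, with $C=-\bar x^3F''(\bar x)/2$ and $B=F'(\bar x)+\bar xF''(\bar x)/2$. Both are nonnegative by (2), so the method is admissible of order $3$.

**(3) Higher orders.** For every $m\ge2$, Lemma 2.4 with $m$ equal nodes gives an admissible method of order $m$.

To construct the starting point, we replace $y/(1+y)$ by a function that makes the equation piecewise quadratic. Let

$$\kappa(y)=\begin{cases}y,&0<y\le\frac12,\\ \frac12,&\frac12\le y\le1,\\ 1-\frac1{2y},&y\ge1,\end{cases}\qquad\qquad\hat F(x)=c+bx-\frac ax+\sum_{j\ne i,i+1}p_j\,\kappa(x/s_j).$$

**Lemma 3.1.** *The function $\hat F$ has a unique positive root $\hat x$. It can be computed in $O(n)$ operations, and*

$$(9)\qquad\hat x\le x^*\le2\hat x.$$

*Proof.* The function $\hat F$ is continuous and increases strictly from $-\infty$ to $+\infty$. Checking the three ranges of $y$ gives

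$$\frac y{1+y}\le\kappa(y)\le\frac{2y}{1+2y}.$$

Hence $F(x)\le\hat F(x)\le F(2x)$. In particular $F(\hat x)\le0\le F(2\hat x)$, which is (9).

The $s_j$ are already ordered: $s_{i-1}<\dots<s_1<1<s_n<\dots<s_{i+2}$. The breakpoints $s_j/2$ and $s_j$ can therefore be merged in $O(n)$ operations. On each resulting interval, $\hat F=A+Bx-C/x$. The coefficients cost $O(n)$ operations on the first interval, and $O(1)$ to update at each breakpoint. One sweep finds the interval where $\hat F$ changes sign, and one quadratic equation then gives $\hat x$. $\square$

The comparison in this proof rescales the argument of $F$ rather than its value. This is why cancellation among the terms of (6) does not affect (9).

**Theorem 3.2.** *Let $m\ge2$, and start any admissible method of order $m$ from the point $t_0$ corresponding to $x_0=\sqrt2\,\hat x$. Then all iterates exist in $(0,\delta)$, and*

$$E(t_k)\le2^{-m^k}\qquad(k=0,1,2,\dots),$$

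*independently of $n$, $i$, $\sigma$, the $d_j$ and the $\zeta_j$.*

*Proof.* Put $\rho_k=\rho(x_k,x^*)$ and $\bar\rho=\sqrt2-1$. Then $1-\bar\rho^2=2\bar\rho$, and $\rho_0\le\bar\rho$ by (9). By Lemma 2.1(i) and induction, all iterates exist and

$$\rho_{k+1}\le\frac{\rho_k^2}{2\bar\rho}\le\rho_k.$$

Hence $\rho_k\le2\bar\rho\,2^{-2^k}<2^{-2^k}$, and (7) settles the case $m=2$.

Let $m\ge3$, $u_k=u(x_k,x^*)$ and $\gamma=\sqrt{x_{k+1}x^*}$. Since $\rho_{k+1}\le\rho_k$, we have $|\log(x_k/\gamma)|\le\frac32|\log(x_k/x^*)|$. Concavity of $\tanh$ then gives $u(x_k,\gamma)\le\frac32u_k$. Lemma 2.3, with all nodes equal to $x_k$, yields

$$4u_{k+1}\le16\,(3/8)^m(4u_k)^m\le(4u_k)^m.$$

Now $4u_0\le\frac12\log2<0.35$, so $4u_k\le0.35^{\,m^k}$ and $u_k<0.1$. Therefore

$$\rho_k=\frac{4u_k}{(1-u_k)^2}\le\frac54\,0.35^{\,m^k}\le2^{-m^k},$$

and (7) completes the proof. $\square$

Thus six steps of any of the second-order methods give $E\le2^{-64}$, and four steps of Gragg's method give $E\le2^{-81}$, without bisection or any other safeguard.

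*Remark.* For the last root, $i=n$, take $x=t$. Then $f$ has the form (6) with $b=0$ and $s_j=-\delta_j$, and both $F$ and $\hat F$ tend to $1$ at infinity. Lemma 3.1, Theorem 3.2 and Theorem 3.5 below hold with the same proofs, with $\delta=\infty$ and $E(t)=|t-t^*|/t^*$.

**3.2. The BNS and fixed weight methods.** It is shown in the proofs of Theorems 3.1 and 3.2 of [14] that the BNS1 and FW1 interpolants lie above $f$ on $(0,\delta)$, and that the BNS2 and FW2 interpolants lie below it. This gives a rate on the whole interval of monotone convergence.

**Theorem 3.3.** *For the BNS1 and FW1 methods with $t_0\in(0,t^*]$, put $e_k=1-x_k/x^*$. For the BNS2 and FW2 methods with $t_0\in[t^*,\delta)$, put $e_k=1-x^*/x_k$. Then*

$$0\le e_k\le e_0^{2^k}.$$

*The choices $x_0=\hat x$ and $x_0=2\hat x$, respectively, give $0\le e_0\le\frac12$. For the BNS1 method, with $k$ and $e_0\in(0,1)$ prescribed, the supremum of $e_k$ over all equations (1) equals $e_0^{2^k}$, already for $n=3$.*

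*Proof.* For BNS1 and FW1, Lemma 2.1(ii) gives $0\le e_{k+1}\le e_k^2$. The map $F(x)\mapsto-F(1/x)$ preserves $\mathcal P$ and reduces the other two methods to this case. The statement about $e_0$ is (9).

For the last assertion, take $i=2$, $\delta=M$ and

$$(10)\qquad f(t)=1+\frac{M^{3/2}}{-M-t}-\frac1t+\frac{M^{3/2}}{M-t}.$$

As $M\to\infty$, locally uniformly on $(0,\infty)$,

$$f\to1-1/t,\qquad\psi'\to1/t^2,\qquad\phi'\to0,\qquad\psi\to-\infty.$$

Hence $t^*\to1$ and $x/x^*\to t$. The pole $q=\bar t+\psi(\bar t)/\psi'(\bar t)$ tends to $-\infty$. By (8), the interpolant at $\bar t$ therefore tends to the tangent of $1-1/t$ at $\bar t$, whose root is $\bar t(2-\bar t)$. The convergence of the roots is locally uniform for $\bar t\in(0,1)$. Since $1-\bar t(2-\bar t)=(1-\bar t)^2$, induction gives $e_k\to e_0^{2^k}$. $\square$

*Remark.* The starting point matters. A customary choice (see [12]) retains the two neighbouring terms of $f$, freezes the others at $t=\delta/2$, and solves the resulting equation. For (10) this gives $\sqrt M\,t_0\to3$. In the variable $y=\sqrt M\,t$ we have $\psi/\sqrt M\to-1-1/y$ and $(1+\phi)/\sqrt M\to1$, together with their derivatives. The scaled BNS1 interpolant at $\bar y$ tends to $1-(1+\bar y)^2/(y+\bar y^2)$, whose root is $2\bar y+1$. Thus $\sqrt M\,t_k\to2^{k+2}-1$, and $E(t_k)\to1$ for every fixed $k$.

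**3.3. The middle way.** The interpolant of this method need not stay on one side of $f$, and [14] guarantees convergence only near the root. To remove that restriction we use Coppel's theorem [5]: if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point. We take the idea of applying this criterion to root-finding from Kahan [8, 9], who used it for Newton's method.

**Theorem 3.4.** *The middle way converges to $t^*$ from every point of $(0,\delta)$, with order at least two.*

*Proof.* The interpolant at $\bar t$ is $A-B/t+C/(\delta-t)$, where

$$A=1+(t\psi)'(\bar t)-((\delta-t)\phi)'(\bar t),\qquad B=\bar t^{\,2}\psi'(\bar t),\qquad C=(\delta-\bar t)^2\phi'(\bar t).$$

These coefficients extend continuously to $\bar t\in[0,\delta]$, with $B\ge\zeta_i^2$ and $C\ge\zeta_{i+1}^2$. The unique root of the interpolant in $(0,\delta)$ thus defines a continuous map $T:[0,\delta]\to(0,\delta)$. Its only fixed point is $t^*$.

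Suppose that $T(y)=z$ and $T(z)=y$ with $y\ne z$. Put $r_j=y/z$ for $j\le i$, and $r_j=(\delta-y)/(\delta-z)$ for $j>i$. By (8),

$$-f(y)=(z-y)\sum_j\frac{\zeta_j^2r_j}{(\delta_j-y)^2},\qquad f(z)=(z-y)\sum_j\frac{\zeta_j^2}{r_j(\delta_j-z)^2}.$$

Adding these equations and applying the arithmetic–geometric mean inequality termwise gives

$$\frac{f(z)-f(y)}{z-y}\ge2\sum_j\frac{\zeta_j^2}{(\delta_j-y)(\delta_j-z)}=2\,\frac{f(z)-f(y)}{z-y}.$$

This is impossible, because the divided difference is positive. Coppel's theorem now gives convergence, and Lemma 2.1(i) gives the order. $\square$

**3.4. A method with memory.** The second-order methods evaluate a function and a derivative to double the number of correct digits. By keeping all earlier values, we can double it with a single function value, again uniformly in the data.

Set $x_1=\frac89\hat x$ and $x_2=\hat x$. Suppose that $F$ has been evaluated at $x_1,\dots,x_N$, with $N\ge2$. If $F(x_N)=0$, stop. Otherwise construct the interpolant $G_N$ of Lemma 2.4, and let $x_{N+1}$ be the result of $N$ Newton steps for $G_N(x)=0$, starting from $x_N$. These inner steps do not evaluate $F$.

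**Theorem 3.5.** *Let $\hat x$ be any number satisfying (9). Until the method stops at the root, its iterates increase strictly, do not exceed $x^*$, and satisfy*

$$E(t_{N+1})\le8\cdot2^{-2^{N-1}}\qquad(N\ge2).$$

*Computing $t_{N+1}$ from $\hat x$ takes $N$ values of $f$ and $O(N^3)$ further operations.*

*Proof.* Put $\epsilon_N=2^{-2^{N-1}}$, $u_j=u(x_j,x^*)$ and $\Pi_N=4u_1\cdots u_N$. We prove by induction that $x_1<\dots<x_N\le x^*$ and $\Pi_N\le\frac34\epsilon_N$. Since $x^*/x_1\le9/4$, we have $u_2\le u_1\le1/5$. Hence $\Pi_2\le4/25<\frac34\epsilon_2$.

Assume the claim for $N$, with $x_N<x^*$. Then $G_N(x_N)<0\le G_N(x^*)$, so $G_N$ has a root $\xi\in(x_N,x^*]$. The point $\sqrt{\xi x^*}$ lies between every node and $x^*$. Lemma 2.3 therefore gives $u(\xi,x^*)\le\Pi_N$.

The tangents of the concave function $G_N$ belong to $\mathcal P$ and lie above it. Also $x_N\ge\hat x\ge\xi/2$. Applying Lemma 2.1(ii) $N$ times, we find $x_N<x_{N+1}\le\xi$ and

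$$u(x_{N+1},\xi)\le1-x_{N+1}/\xi\le2^{-2^N}=\epsilon_N^2\le\tfrac14\epsilon_N.$$

Thus $u_{N+1}\le\epsilon_N$ and $\Pi_{N+1}\le\frac34\epsilon_N^2=\frac34\epsilon_{N+1}$, which completes the induction.

By (7), $E(t_{N+1})\le4\epsilon_N/(1-\frac14)^2<8\epsilon_N$. By Lemma 2.4, the $j$th stage costs $O(j^2)$ operations besides the evaluation of $f$. $\square$

Seven values of $f$ therefore give $E\le2^{-61}$. For any $\epsilon\le1/8$, $\lceil\log_2\log_2(1/\epsilon)\rceil+2$ values give $E\le\epsilon$.

## 4. A LOWER BOUND

We now consider deterministic algorithms that are given the poles and a number $\hat x$ satisfying (9), and learn about the weights only through evaluations. An *evaluation* at an adaptively chosen point $\tau\in(0,\delta)$ returns the first of $f(\tau),f'(\tau),f''(\tau),\dots$ not yet requested. The method of §3.4 is of this kind. Algorithms that make further direct use of the weights are not covered.

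The technique of perturbing a function while preserving earlier answers is due to Brent, Winograd and Wolfe [2]; see [4, 16] for recent uses. Here the perturbed functions must remain of the form (1), and the constants must not depend on the number of evaluations.

**Theorem 4.1.** *For every such algorithm that makes at most $N$ evaluations, there is an equation (1) with $n=N+3$, and a valid $\hat x$, for which its output $t$ satisfies $E(t)>2^{-2^{N+5}}$.*

*Proof.* Take $i=1$, $\delta=1$, and consider the family

$$(11)\qquad f(t)=1-\frac At+\frac1{1-t}+\sum_{l=1}^{N+1}\frac{2^{-l}(1+\theta_l)}{l+1-t},\qquad|\theta_l|\le\frac12.$$

Here $A\in(\frac32,2)$ is fixed so that the member $f_0$ with all $\theta_l=0$ vanishes at $\frac12$. Every member satisfies $|f(\frac12)|\le\frac13$, and $f'\ge8$ on $(0,1)$. Its root thus lies in $J=[\frac{11}{24},\frac{13}{24}]$, and $\hat x=\frac{11}{13}$ satisfies (9) for the whole family. On $J$ we also have $f'\le3(\frac{24}{11})^2+\frac32<16$.

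Let $\tau_1,\tau_2,\dots$ be the evaluation points, listed with repetition. We may assume that there are exactly $N$. For $0\le k\le N$, put

$$h_k(t)=c_k\frac{\prod_{j=1}^k(t-\tau_j)}{\prod_{l=1}^{k+1}(l+1-t)},\qquad c_k=2^{-2k-3}(k+2)^{-k}.$$

The partial fraction coefficients of $h_k$ have modulus at most $c_k(k+2)^k$. Adding $\pm h_k$ therefore changes each $\theta_l$ by at most $2^{-k-2}$, and $|h_k'|\le1$ on $(0,1)$. For any choice of signs, the functions $f_{k+1}=f_k\pm h_k$ stay in the family (11). Moreover, adding $\pm h_k$ preserves the first $k$ answers.

Let $r_k$ be the root of $f_k$, and put $b_k=|h_k(r_k)|$, so that $b_0=\frac1{12}$. The two signs move the root in opposite directions, each by a distance between $b_k/16$ and $b_k/8$. For $k<N$, the point $\tau_{k+1}$ is determined by the first $k$ answers. Choose the sign that moves the root away from $\tau_{k+1}$, and answer according to $f_{k+1}$. Then

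$$|r_{k+1}-\tau_{k+1}|\ge\frac{b_k}{16},\qquad|h_k(r_{k+1})|\ge\frac{b_k}2,\qquad\frac{c_{k+1}}{c_k}\ge\frac1{12(k+3)}.$$

Consequently,

$$b_{k+1}=|h_k(r_{k+1})|\,\frac{c_{k+1}}{c_k}\,\frac{|r_{k+1}-\tau_{k+1}|}{k+3-r_{k+1}}\ge\frac{b_k^2}{384(k+3)^2}.$$

Taking logarithms, and using the concavity of the logarithm with $\sum_{k\ge0}2^{-k-1}(k+3)=4$, we obtain

$$2^{-N}\log_2\frac1{b_N}\le\log_212+\sum_{k\ge0}2^{-k-1}\log_2\big(384(k+3)^2\big)\le\log_2(12\cdot384\cdot16)<17.$$

The functions $f_N\pm h_N$ give the same $N$ answers, and hence the same output $t$. Their roots are at least $b_N/8$ apart. For one of them,

$$E(t)\ge|t-t^*|\ge b_N/16>2^{-17\cdot2^N-4}>2^{-2^{N+5}}.\qquad\square$$

In this model, then, the least number of evaluations that guarantees $E\le\epsilon$ for all equations (1), with $\epsilon\le1/8$, lies between $\log_2\log_2(1/\epsilon)-5$ and $\lceil\log_2\log_2(1/\epsilon)\rceil+2$.
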